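# A primal simplex algorithm for the assignment problem with $O(n^{3/2}\log n\sqrt{\log (nC)})$ expected pivots for integer costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a randomized pivot rule for the primal simplex method on assignment problems with $2n$ nodes, $m$ edges and integer costs of absolute value at most $C$. From any strongly feasible tree, it reaches an optimal basis in $O(n^{3/2}\log n\sqrt{\log(nC)})$ expected pivots, degenerate pivots included. This improves the quadratic bound of Akgül whenever $\log C=o(n/\log^2n)$. The rule maximizes a ratio of two reduced costs at the current basis and uses no information about the optimum. A simple safeguard keeps every run within $2n^2$ pivots, even for real costs. For this rule the dependence on $C$ cannot be removed. With unit-cost real arithmetic and random reals, the expected running time is $O(m\sqrt n\log^2n\log^{3/2}(nC))$.

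*Keywords.* Assignment problem, network simplex method, strongly feasible bases, randomized pivot rules, parametric programming.

## Introduction

The assignment problem is a standard test for the analysis of the simplex method. Its bases are trees and its pivots are easy to describe, but it is highly degenerate. The main difficulty in bounding the number of pivots is to account for those that leave the matching unchanged.

The strongly feasible trees of Cunningham [10] and of Barr, Glover and Klingman [4] led to several polynomial bounds. Hung [15] obtained $O(n^3\log\Delta)$ pivots and Orlin [20] obtained $O(n^2\log\Delta)$, where $\Delta$ is the initial gap in the objective. The scaling rule of Ahuja and Orlin [1] takes $O(n^2\log C)$ pivots and $O(nm\log C)$ time. Akgül [2] gave a sequential algorithm with at most $\frac12n(n+3)-4$ pivots and $O(nm+n^2\log n)$ time for arbitrary costs. Sokkalingam, Sharma and Ahuja [23] reached the same orders with a minimum ratio rule, which is the closest predecessor of the rule studied here. Recent work on degeneracy [6,18,21] covers much larger classes of linear programs but, as far as we know, gives no subquadratic bound for this one.

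Short pivot sequences are known to exist. Strongly feasible trees correspond to the vertices of a perturbed transportation polytope, which belongs to the signature classes for which Balinski and Rispoli [3] proved the monotonic Hirsch conjecture. Our concern is different. We ask how many pivots suffice for a *pricing rule*, which selects the entering edge by comparing the current reduced costs, suitably weighted, and does not solve the problem by other means first. We know of no earlier $o(n^2)$ bound for such a rule, even for polynomially bounded costs.

We prove such a bound. For integer costs of absolute value at most $C$, and any initial strongly feasible tree, our algorithm makes
$$O\big(n^{3/2}\log n\,\sqrt{\log(nC)}\big)$$
pivots in expectation (Theorem 2.6). The expectation is over the choices of the algorithm, and the instance is arbitrary. For polynomially bounded costs this is $O(n^{3/2}\log^{3/2}n)$, whereas Akgül's algorithm and the ratio rule with $0/1$ penalties can need $\Omega(n^2)$ pivots on such costs (Theorems 3.1 and 3.2). For these costs the expected time, in the real number model, falls to $O(m\sqrt n\log^{7/2}n)$ (Theorem 4.3). A primal simplex method thus comes within logarithmic factors of the scaling algorithm of Gabow and Tarjan [13]. Faster algorithms that do not pivot are known [9].

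The improvement is asymptotic, and it requires $\log C=o(n/\log^2n)$. For unrestricted real costs we obtain only $O(n^2)$ pivots for an exact solution. Theorem 3.3 shows that the rule can indeed need nearly that many.

The algorithm gives each edge a random *penalty* and brings in an edge whose fundamental cycle has the best ratio of cost to penalty. This is the parametric method of Gass and Saaty [14], or the rule of [23] with random penalties in place of $0/1$ penalties. The analysis has two parts. First, the penalties of all pivot cycles add up to $O(n^2\log n)$, by a monotonicity argument of the kind used in [17,23]. Second, the expected number of pivot cycles with penalty at most $S$ is only $O(Sn\log n\log(nC))$. Taking $S$ near $\sqrt n$ gives the result.

The second estimate is the main new step, and it draws on several known ideas. Random auxiliary objectives on fixed polyhedra were studied by Brunsch and Röglin [7] and by Dadush and Hähnle [11]. The latter already shrink an exponentially distributed perturbation and count pivots per scale. Our edge thresholds come from the isolation lemma [19], and our use of exponential densities follows Kalai and Vempala [16]. To start from an arbitrary tree we borrow the dyadic noise used in differential privacy [8,12,22].

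## 1. Preliminaries

Let $G=(U,V,E)$ be a simple bipartite graph with $|U|=|V|=n\ge2$ and $|E|=m$. Edges run from the *sources* $U$, each with supply 1, to the *sinks* $V$, each with demand 1. The costs satisfy $|c_e|\le C$, where $C\geq 1$. They may be real unless integrality is stated.

Fix a root $r\in U$. A spanning tree of $G$ is *strongly feasible* if $r$ has degree 1 in it and every other source has degree 2 (compare [2, Lemma 1.1]). When such a tree is hung from $r$, the edges joining sources to their children form a perfect matching, so the tree is a feasible basis. We assume that one strongly feasible tree is given. Otherwise we add at most $2n-1$ artificial edges of cost $2nC+1$, which does not affect the order of our bounds.

It is convenient to set the root aside. Put $G'=G-r$ and $U'=U\setminus\{r\}$. From now on a *tree* is a spanning tree of $G'$ in which every source has degree 2. It has $2n-2$ edges, and adding any edge at $r$ makes it strongly feasible.

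For a tree $T$ and an edge vector $g$, define the *potentials* $y^g=y^g(T)$ by
$$y^g_v-y^g_u=g_{uv}\quad\text{for }(u,v)\in T,\qquad \sum_{v\in V}y^g_v=\sum_{u\in U'}y^g_u. \tag{1}$$
The last equation fixes the additive constant, because $|V|=|U'|+1$. The *reduced cost* of $(u,v)$ is $\bar g_{uv}=g_{uv}+y^g_u-y^g_v$. Potentials and reduced costs are linear in $g$. We call $T$ *$g$-optimal* in a subgraph $F\supseteq T$ of $G'$ if $\bar g_e\ge0$ for all edges $e$ of $F$. When $F$ is not mentioned, it is $G'$.

For a sink $v$, hang $T$ from $v$ and match each source with its child. This gives a matching $M_v(T)$ of $U'$ onto $V\setminus\{v\}$.

**Lemma 1.1.** *Let $T$ be a tree.*

(i) *$y^g_v(T)=-g(M_v(T))$ for every sink $v$.*

(ii) *If $|g_e|\le\Gamma$ for all $e$, then $|y^g_x|\le n\Gamma$ for every node $x$ and $|\bar g_e|\le2n\Gamma$ for every edge $e$ of $G'$.*

(iii) *If $T^*$ is $g$-optimal in a subgraph containing $T$, then $y^g(T)\le y^g(T^*)$. In particular, all $g$-optimal trees of a subgraph have the same potentials.*

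**Proof.** By (1), every matching $M$ of $U'$ onto $V\setminus\{v\}$ satisfies
$$g(M)=\bar g(M)-y^g_v. \tag{2}$$
This gives (i), and hence $|y^g_v|\le(n-1)\Gamma$ at the sinks. Each source is joined to a sink in $T$, so (ii) follows.

For (iii), apply (2) to $M_v(T)$ with the potentials of $T^*$. This gives $y^g_v(T)\le y^g_v(T^*)$ for every sink $v$. For a source $u$, take $(u,v)\in T$. Then
$$y^g_u(T)=y^g_v(T)-g_{uv}\le y^g_v(T^*)-g_{uv}\le y^g_u(T^*).\qquad\square$$

Let $e=(u,v)$ be an edge of $G'$ outside $T$. Its *cut-edge* $f$ is the first edge on the path of $T$ from $u$ to $v$. Its *cut-set* $X$ is the node set of the component of $T-f$ that contains $u$.

**Lemma 1.2.** *$T+e-f$ is a tree. Its potentials are obtained from those of $T$ by subtracting $\bar g_e$ on $X$. After any edge at $r$ is added to $T$, the edge $f$ is a valid leaving edge for the entering edge $e$.*

**Proof.** Both $e$ and $f$ have tail $u$, so the source degrees are preserved. In the component on $X$, the source $u$ has degree 1 and the other sources have degree 2. Counting edges shows that $X$ has equally many sources and sinks. The stated change therefore preserves the last equation of (1), and it makes the reduced cost of $e$ zero.

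Finally, $e$ and $f$ are oppositely oriented on the fundamental cycle, and the new basis is feasible. Hence $f$ attains the minimum in the ratio test. $\square$

It follows that every subgraph containing a tree contains a $g$-optimal one: take a tree that maximizes $\sum_x y^g_x$.

We write $y$ for $y^c$, and call $e$ *eligible* if $\bar c_e<0$. Once $G'$ has no eligible edge, at most one more pivot solves the problem on $G$. If some edge at $r$ is eligible, we exchange the basic edge at $r$ for an edge $(r,v)$ that minimizes $c_{rv}-y_v$. This *root pivot* makes all reduced costs at $r$ nonnegative and changes no others.

## 2. The new algorithm

Let $T_0$ be the initial strongly feasible tree with $r$ removed, and put
$$h=\lceil\log_2(2n)\rceil\ge 2,\qquad L=\ln(12n^2hC).$$

Hang $T_0$ from any node and number its nodes $0,1,\dots,2n-2$ in preorder, so that every subtree is an interval. A *block* is a set $\{j2^i,\dots,(j+1)2^i-1\}\subseteq\{0,\dots,2^h-1\}$ with $0\le i<h$. Every node lies in $h$ blocks, and every interval is a disjoint union of at most $2h$ blocks.

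Draw independent uniform variables on $[0,1]$: one variable $\eta_I$ for each block $I$, and one variable $\zeta_e$ for each edge $e$ of $G'$ outside $T_0$. Put $q_x=\sum_{I\ni x}\eta_I$, and define the *penalty* of $e=(u,v)$ by
$$d_e=\begin{cases}q_v-q_u,& e\in T_0,\\ h+1+\ln(1+m\zeta_e),& e\notin T_0.\end{cases} \tag{3}$$
We have $0\le q_x\le h$ and $\ln(1+m)\le2h-1$. So $d_e\in[-h,h]$ on $T_0$, and $d_e\in[h+1,3h]$ elsewhere. With respect to $T_0$,
$$\bar d_e=d_e+q_u-q_v\ge1\qquad(e\notin T_0). \tag{4}$$
We write $p$ for $y^d$.

The *random penalty algorithm* (RPA) is as follows.

1. Draw $d$ according to (3).
2. While $G'$ has an eligible edge, pivot on an eligible edge that maximizes the *ratio* $-\bar c_e/\bar d_e$, and remove its cut-edge. Ties are broken arbitrarily.
3. Make the root pivot if it is needed.

Thus RPA is Dantzig's rule with weights $\bar d_e$. These weights depend on the current tree and the initial draw, but not on the costs.

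Let $T_0,T_1,\dots,T_K$ be the trees visited in Step 2. The $k$th pivot has entering edge $e_k$ and cut-set $X_k$. Its *weight* is $w_k=\bar d_{e_k}$ and its ratio is $\lambda_k=-\bar c_{e_k}/w_k$, both computed at $T_{k-1}$. Put $\lambda_0=2nC$ and $\lambda_{K+1}=0$. We say that a tree is *optimal at $\lambda$* if it is $(c+\lambda d)$-optimal.

**Lemma 2.1.** *Throughout Step 2, every eligible edge has $\bar d_e>0$. The step terminates, $\lambda_0\ge\lambda_1\ge\dots\ge\lambda_K>0$, and $T_k$ is optimal at every $\lambda\in[\lambda_{k+1},\lambda_k]$. The tree $T_0$ is also optimal at every $\lambda\geq\lambda_0$.*

**Proof.** The last assertion follows from (4) and Lemma 1.1(ii). Suppose that $T_k$ is optimal at $\lambda_k>0$. Then each eligible edge has $\bar d_e>0$ and ratio at most $\lambda_k$.

Let $\lambda\in[\lambda_{k+1},\lambda_k]$. For an eligible edge, $\bar c_e+\lambda\bar d_e\ge0$ because $\lambda_{k+1}$ is the largest ratio. For any other edge this inequality holds at $0$ and at $\lambda_k$, and hence at $\lambda$. The entering edge has reduced cost zero for $c+\lambda_{k+1}d$, so $T_{k+1}$ is optimal at $\lambda_{k+1}$ by Lemma 1.2.

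Each pivot strictly raises $y$ on its cut-set and leaves it unchanged elsewhere. Hence no tree is repeated. $\square$

**Lemma 2.2.** *For every node $x$ we have $\sum_{k:\,x\in X_k}w_k\le6nh$. Consequently $\sum_kw_k\le6n^2h$.*

**Proof.** Pivot $k$ lowers $p$ by $w_k$ on $X_k$ and does not change it elsewhere. By Lemma 1.1(ii), $p_x$ stays in $[-3nh,3nh]$. For the second bound, sum over the sources, noting that $X_k$ contains the tail of $e_k$. $\square$

So there are few pivots of large weight. To count the others, we describe when an edge can enter in terms that do not involve its own penalty.

Call an edge $e=(u,v)$ of $G'$ *removable* if $G'-e$ contains a tree. Only removable edges can enter. For such an edge and $\lambda>0$, define
$$\pi^e_x(\lambda)=\max_{T\subseteq G'-e}\big(y_x(T)+\lambda p_x(T)\big),\qquad \varphi_e(\lambda)=\frac{\pi^e_v(\lambda)-\pi^e_u(\lambda)-c_e}{\lambda}.$$
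Each $\pi^e_x$ is convex and piecewise linear. Let $Z_e$ be the finite set of all $\lambda>0$ at which some $\pi^e_x$ has a breakpoint. Both $Z_e$ and the *threshold* $\varphi_e$ are determined by $c$ and the penalties of the edges other than $e$.

**Lemma 2.3.** *Let $T$ be optimal at $\lambda>0$, and let $e\notin T$.*

(i) *At $T$ we have $\bar c_e+\lambda\bar d_e=\lambda(d_e-\varphi_e(\lambda))$.*

(ii) *If $\lambda\notin Z_e$, then $\bar c_e=\lambda^2\varphi_e'(\lambda)$, and all trees that avoid $e$ and are optimal at $\lambda$ have the same vector $y$.*

(iii) *At most $2n-2$ removable edges $e'$ satisfy $d_{e'}<\varphi_{e'}(\lambda)$.*

**Proof.** The tree $T$ is also optimal in $G'-e$. So $\pi^e(\lambda)=y(T)+\lambda p(T)$ by Lemma 1.1(iii), which gives (i).

The line $t\mapsto y_x(T)+tp_x(T)$ lies below $\pi^e_x$ and touches it at $\lambda$. If $\lambda\notin Z_e$, the two therefore agree near $\lambda$. This determines $y(T)$. It also shows that $\varphi_e(t)=-\bar c_e/t+\text{const}$ near $\lambda$, which proves (ii).

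By (i), every edge counted in (iii) belongs to $T$. $\square$

The next lemma contains everything we need about the distribution of the penalties.

**Lemma 2.4.** *For each removable edge $e$ there are a $\sigma$-field $\mathcal F_e$, which determines all penalties other than $d_e$, and an $\mathcal F_e$-measurable nondecreasing function $H_e\ge0$, with the following properties.*

(i) *Given $\mathcal F_e$, the penalty $d_e$ has a density bounded by $H_e$.*

(ii) *$H_e(t+1)\le3H_e(t)$ for all $t$, and $\mathbb E\sup_tH_e(t)\le2h$.*

(iii) *For every fixed $\lambda>0$, we have $\sum_e\mathbb E\,H_e(\varphi_e(\lambda))\le5nh$.*

**Proof.** First let $e\notin T_0$. Let $\mathcal F_e$ be generated by all the variables except $\zeta_e$, and put $H_e(t)=\Pr(d_e<t)+1/m$. On the support of $d_e$ we have $H_e(t)=\exp(t-h-1)/m$, which is exactly the density. On either side of the support, $H_e$ is constant. This proves (i) and (ii). By independence,
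$$\mathbb E\,H_e(\varphi_e(\lambda))=\Pr\big(d_e<\varphi_e(\lambda)\big)+1/m.$$
By Lemma 2.3(iii), these edges contribute at most $2n-1$ to the sum in (iii).

Now let $e\in T_0$. Partition the subtree below $e$ into blocks $I_1,\dots,I_j$ with $j\le2h$. Let $\mathcal F_e$ be generated by the differences $\eta_{I_i}-\eta_{I_1}$ and by all variables other than $\eta_{I_1},\dots,\eta_{I_j}$. Adding a common amount to these $j$ variables adds that amount to $q$ on the subtree. This changes $d_e$ by the same amount, up to sign, and changes no other penalty. So $\mathcal F_e$ determines the other penalties.

Put $\omega=\max_i\eta_{I_i}-\min_i\eta_{I_i}$, which is $\mathcal F_e$-measurable. Given $\mathcal F_e$, the variable $\eta_{I_1}$ is uniform on an interval of length $1-\omega$, and hence so is $d_e$. Let $H_e$ be the constant $1/(1-\omega)$. For $j=1$ it equals 1. For $j\ge2$, the range $\omega$ has density $j(j-1)t^{j-2}(1-t)$ on $[0,1]$. In both cases $\mathbb EH_e=j\le2h$, and (i) and (ii) hold.

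The sum in (iii) is thus at most $2n-1+2h(2n-2)\le5nh$. $\square$

We can now prove the main estimate.

**Lemma 2.5.** *Let $0<a<b$ and $S>0$. The expected number of pivots with $\lambda_k\in[a,b]$ and $w_k\le S$ is at most $5nhS\ln(b/a)$.*

**Proof.** Fix a removable edge $e$ and condition on $\mathcal F_e$. This fixes $\varphi_e$ and $Z_e$. If $e_k=e$, then Lemma 2.3(i), applied to $T_{k-1}$, gives
$$d_e=\varphi_e(\lambda_k).$$
The set $\varphi_e(Z_e)$ is finite and $d_e$ has a density. So, almost surely, no pivot with $e_k=e$ has $\lambda_k\in Z_e$. For all these pivots, Lemma 2.3(ii) then gives
$$w_k=-\bar c_e/\lambda_k=-\lambda_k\varphi_e'(\lambda_k).$$
It also shows that $e$ cannot enter twice with the same ratio, since different trees of the run have different vectors $y$.

Hence the number of pivots in question with $e_k=e$ is at most the number of solutions of $\varphi_e(\lambda)=d_e$ in the set
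$$A_e=\{\lambda\in[a,b]\setminus Z_e:\ 0<-\lambda\varphi_e'(\lambda)\le S\}.$$
Between consecutive points of $Z_e$, the threshold has the form $\beta+\gamma/\lambda$. So $A_e$ is a finite union of intervals, and $\varphi_e$ is strictly decreasing on each of them. Substituting $t=\varphi_e(\lambda)$ on each interval, we find that the conditional expected number of solutions is at most
$$\int_{A_e}H_e(\varphi_e(\lambda))\,|\varphi_e'(\lambda)|\,d\lambda\ \le\ S\int_a^bH_e(\varphi_e(\lambda))\,\frac{d\lambda}{\lambda}.$$
Now take expectations, sum over $e$, and apply Lemma 2.4(iii). $\square$

Lemmas 2.2 and 2.5 together give the main result.

**Theorem 2.6.** *For integer costs of absolute value at most $C$ and any initial strongly feasible tree, RPA reaches an optimal basis in an expected number of pivots at most*
$$11\,n^{3/2}h\sqrt L+1=O\big(n^{3/2}\log n\,\sqrt{\log(nC)}\big).$$
*Every entering edge has negative reduced cost, and every basis is strongly feasible.*

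**Proof.** An eligible edge has $\bar c_e\le-1$ and, by Lemma 1.1(ii), $\bar d_e\le6nh$. Together with Lemma 2.1, this shows that the ratios of eligible edges always lie in
$$J=[\lambda_-,\lambda_0],\qquad\text{where }\lambda_-=\frac1{6nh}\text{ and }\ln\frac{\lambda_0}{\lambda_-}=L. \tag{5}$$
At most $6n^2h/S$ pivots have weight above $S$, by Lemma 2.2. Hence
$$\mathbb EK\le\frac{6n^2h}{S}+5nhLS.$$
For $S=\sqrt{6n/(5L)}$ the right side equals $2\sqrt{30}\,n^{3/2}h\sqrt L$, and $2\sqrt{30}<11$. The root pivot adds at most one. $\square$

Far fewer pivots change the matching.

**Theorem 2.7.** *Under the assumptions of Theorem 2.6, the expected number of nondegenerate pivots is at most $11nh\sqrt L+1$.*

**Proof.** Let $(r,v)$ be the initial basic edge at $r$. During Step 2 the objective value is $c_{rv}-y_v$, by Lemma 1.1(i). So pivot $k$ is nondegenerate exactly when $v\in X_k$. By Lemmas 2.2 and 2.5, the expected number of such pivots is at most $6nh/S+5nhLS$. Take $S=\sqrt{6/(5L)}$ and add the root pivot. $\square$

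For real costs we have the following.

**Corollary 2.8.** *Let the costs be real, with absolute value at most $C$.*

(i) *Let $0<\varepsilon\le C$. If Step 2 is stopped once no eligible edge has ratio at least $\varepsilon/(6nh)$, then RPA returns a matching whose cost is within $\varepsilon$ of the optimum. The expected number of pivots is $O(n^{3/2}\log n\sqrt{\log(nC/\varepsilon)})$.*

(ii) *Suppose that, if Step 2 is unfinished after $n^2$ pivots, the penalties are reset to 0 on the current tree and 1 elsewhere. Then every run reaches an optimal basis within $2n^2$ pivots, and the number of pivots is at most twice that of RPA.*

**Proof.** (i) Count pivots as in Theorem 2.6, with $\lambda_-=\varepsilon/(6nh)$. The last tree $T$ is optimal at $\lambda_-$. By (2), every matching $M$ of $U'$ onto $V\setminus\{v\}$ satisfies
$$c(M_v(T))\le c(M)+\lambda_-\big(d(M)-d(M_v(T))\big)\le c(M)+\varepsilon.$$
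Step 3 ends at a sink $v$ that minimizes $c_{rv}+c(M_v(T))$, and the claim follows.

(ii) After the reset we are using the rule of [23]. Lemma 2.1 still applies, because (4) is the only property of $d$ used in its proof. Now every weight is a positive integer and every $p_u$ lies in $[-n,0]$. The argument of Lemma 2.2 allows at most $n(n-1)$ further pivots in Step 2. The total is at most $2n^2$, and the reset occurs only when RPA itself would make more than $n^2$ pivots. $\square$

## 3. Worst-case examples

The examples in [2] that attain the quadratic bound have exponentially large costs. We first check that small costs suffice, so that Theorem 2.6 improves on the behaviour of that algorithm as well as on its bound.

**Theorem 3.1.** *On the complete bipartite graph with $c_{ij}=ij$ for $1\le i,j\le n$, Akgül's algorithm makes at least $\frac12(n-1)(n-2)$ pivots.*

**Proof.** The algorithm starts from the path formed by the edges $(i,i)$ and $(i,i-1)$. For each $k$, it visits a basis that is optimal for the union of this path and the leading $k\times k$ subgraph. In that union, the first $k$ sources are adjacent only to the first $k$ sinks. By the rearrangement inequality, the basis therefore contains the $k$ edges with $i+j=k+1$.

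These sets are disjoint and contain $\frac12n(n+1)$ edges in all. At most $2n-1$ of those edges are in the initial basis, and each of the others needs a pivot. $\square$

Next we construct examples for the ratio rule. Let $n\geq3$, $\ell=\lfloor(n-1)/2\rfloor$ and $\ell'=n-1-\ell$, and let $W$ be a nonempty subset of $\{1,\dots,\ell\}$. The sinks are $v_0,\dots,v_\ell$ and $v'_1,\dots,v'_{\ell'}$. The sources are $r$, $u_1,\dots,u_\ell$ and $u'_1,\dots,u'_{\ell'}$. The edges are:

- $(r,v_0)$ and all $(u_i,v_i)$, $(u_i,v_{i-1})$ and $(u'_j,v'_j)$, of cost 0;
- $(u_i,v_0)$ for $i\ge2$, and all $(u'_j,v_0)$, of cost $C$;
- $(u'_j,v_i)$ for all $j$ and all $i\in W$, of cost $\gamma_i\ge0$.

The tree $T_0$ consists of the matching $M$ formed by the edges $(u_i,v_i)$ and $(u'_j,v'_j)$, together with all edges of $G'$ at $v_0$. Since $M$ is the only matching of $U'$ onto $V\setminus\{v_0\}$, every tree contains it. In a $g$-optimal tree, the second edge at a source $u$ minimizes $g_{uv}-y^g_v$ over the edges at $u$ outside $M$.

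Let the penalties satisfy (4) and $|d_e|\le D$. Consider a tree that is optimal at $\lambda>0$, put $g=c+\lambda d$, and suppose that
$$C>\max_i\gamma_i+2nD\lambda. \tag{6}$$
By induction on $i$, the source $u_i$ uses $(u_i,v_{i-1})$ rather than an edge of cost $C$, and
$$y^g_{v_0}-y^g_{v_i}=\lambda a_i,\qquad a_i=\sum_{k=1}^i\big(d(u_k,v_{k-1})-d(u_k,v_k)\big).$$
Indeed $|a_i|\le2iD$, so (6) excludes the edge of cost $C$ at each step. It excludes that edge at $u'_j$ as well. So $u'_j$ uses an edge $(u'_j,v_i)$ for which $i\in W$ minimizes
$$\gamma_i+\lambda\big(a_i+d(u'_j,v_i)\big). \tag{7}$$

By Lemma 2.1, the ratio rule visits a tree that is optimal at $\lambda$ for every $\lambda>0$. Suppose that, for every $j$, each $i\in W$ is the unique minimizer of (7) for some $\lambda$ satisfying (6). Then all the edges $(u'_j,v_i)$ must enter, and there are at least $\ell'|W|$ pivots.

**Theorem 3.2.** *With penalties 0 on $T_0$ and 1 elsewhere, the ratio rule can need $\lfloor(n-1)^2/4\rfloor$ pivots on integer costs bounded by $3n^2$.*

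**Proof.** Take $W=\{1,\dots,\ell\}$, $\gamma_i=(\ell+1-i)^2$ and $C=3n^2$. Then (7) equals $\gamma_i+\lambda i$. The index $i$ is its unique minimizer at $\lambda=2(\ell+1-i)$, and this value satisfies (6). $\square$

So the gain in Theorem 2.6 comes from the choice of penalties. With very large costs, however, the same graph forces many pivots for random penalties too.

**Theorem 3.3.** *For all large $n$ there is an instance with integer costs and $\log C=O(n\log\log n/\log n)$ on which RPA makes $\Omega(n^2/\log n)$ pivots for every draw of the penalties. On these instances the bound of Theorem 2.6 is sharp to within a factor $O(\log^2n)$.*

**Proof.** Put $t=\lfloor\ell/(2h)\rfloor$ and $Q=10h^2$. Take
$$W=\{2hk:1\le k\le t\},\qquad\gamma_{2hk}=Q^{t-k},\qquad C=7nhQ^t.$$
With $D=3h$, condition (6) holds for all $\lambda\le Q^t$.

Fix $j$, and regard (7) as a family of $t$ lines in $\lambda$. We have $a_i-a_{i-1}\in[1,4h]$ for $i\ge2$, and $d(u'_j,v_i)\in[h+1,3h]$. So the slope of line $k+1$ exceeds that of line $k$ by some $\Delta_k\in[1,9h^2]$. These two lines meet at
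$$\lambda=(Q-1)Q^{t-k-1}/\Delta_k.$$
The meeting points lie in $(0,Q^t)$, and they decrease strictly with $k$ because $Q>9h^2$. Each line is therefore the unique lowest one somewhere in $(0,Q^t)$. Hence there are at least $\ell't=\Omega(n^2/\log n)$ pivots.

For this $C$, the bound of Theorem 2.6 is $O(n^2\sqrt{\log n\log\log n})$. $\square$

We do not know whether the exponent $3/2$ is sharp for polynomially bounded costs. Nor do we know whether some other pricing rule needs only $o(n^2)$ pivots for all real costs.

## 4. Implementation and time complexity

In this section the costs are integers. Arithmetic operations, comparisons, logarithms and draws of uniform random reals take unit time. Pricing all edges at every pivot would cost $O(m)$ per pivot. We avoid this by giving each edge an alarm and ignoring it until the alarm rings, as in kinetic data structures [5].

We use the Euler tour trees of Tarjan [24]. They maintain a forest with a real value at each node. In $O(\log n)$ amortized time one can link two trees, cut an edge, read or change a value, add a constant to all values in a tree, or find a node of least value in a tree. Adding a constant also reveals whether two nodes lie in the same tree. So we can find the cut-edge by trying the two tree edges at the tail of the entering edge. With one such structure for $y$ and one for $p$, a pivot or the evaluation of a reduced cost takes $O(\log n)$ amortized time.

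Put
$$R=\sqrt{n/L},\qquad\delta=\frac1{16mn^4C^2h},$$
so that $\ln(1/\delta)=O(L)$. A third structure stores a *credit* at each node, initially $R$, which decreases together with $p_x$. After each pivot, every node with negative credit is *reset*, that is, its credit is restored to $R$. Each reset takes $O(\log n)$ amortized time. By Lemma 2.2, each node is reset at most $6nh/R$ times.

The resets at the two ends of an edge $e$ divide the sequence of trees into the *epochs* of $e$. A reset that follows pivot $k$ starts a new epoch with $T_k$. Within an epoch, the value of $p$ at either end falls by at most $R$. Therefore
$$\text{any two values of }\bar d_e\text{ in one epoch differ by at most }R. \tag{8}$$

We keep a *clock* $\lambda$, which starts at $\lambda_0$ and decreases, so that the current tree is always optimal at $\lambda$. The *slack* of $e$ is $s_e(\lambda)=\bar c_e+\lambda\bar d_e$, evaluated at any tree that is optimal at $\lambda$. It is well defined by Lemma 1.1(iii). Along the run it is continuous, and its slope is the current $\bar d_e$.

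Each co-tree edge of $G'$ is kept either in a *candidate list* or in a heap. To *examine* $e$, compute $s=s_e(\lambda)$. If $s\le\delta\lambda$, put $e$ in the list. Otherwise put it in the heap with the *alarm*
$$\alpha_e=\lambda-\frac{s}{|\bar d_e|+R}.$$

Initially all co-tree edges are examined. Let $\alpha$ be the largest alarm and let $\lambda^*$ be the largest ratio of an eligible edge in the list, each taken as 0 if there is none. We repeat the following.

(a) If $\max(\alpha,\lambda^*)<\lambda_-$, end Step 2 of RPA.

(b) Otherwise, if $\alpha\ge\lambda^*$, set the clock to $\alpha$ and examine an edge with this alarm.

(c) Otherwise, set the clock to $\lambda^*$ and pivot on an eligible listed edge with this ratio. Carry out the resets. Then examine the cut-edge, the other listed edges, and the heap edges incident with a reset node.

The value $\lambda^*$ is recomputed during the examinations in (c) and updated during those in (b).

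**Lemma 4.1.** *This procedure carries out Step 2 of RPA.*

**Proof.** Let $e$ be in the heap, and let $B$ be the value of $|\bar d_e|+R$ at its last examination. By (8), the inequality $|\bar d_e|\le B$ has held ever since, so $s_e(\lambda)\ge B(\lambda-\alpha_e)$. If $e$ is eligible, its ratio is $\lambda-s_e(\lambda)/\bar d_e$, which is at most $\alpha_e$.

Thus no eligible edge has ratio above $\max(\alpha,\lambda^*)$. In case (a), no edge is eligible, by (5). In case (b), the tree remains optimal at the new clock value. In case (c), the entering edge has the largest ratio. $\square$

**Lemma 4.2.** *The expected number of examinations is $O(m\sqrt n\,hL^{3/2})$.*

**Proof.** Put $\Phi=mh\sqrt{nL}$. There are at most $m$ initial examinations and $K$ examinations of cut-edges. We have $\mathbb EK=O(\Phi)$ by Theorem 2.6, since $m\ge n$. Resets cause at most $2m\cdot6nh/R=12\Phi$ examinations, and the number of epochs, summed over all edges, is at most $m+12\Phi$. It remains to count the examinations in (b) and the examinations of edges already in the list.

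Each execution of (b) ends a *wait* of some edge $e$. The wait began at the previous examination of $e$, with clock value $\lambda'$ and slack $s>\delta\lambda'$. It covers the interval $[\alpha_e,\lambda']\subseteq J$ and lies within one epoch. Different waits of $e$ cover intervals with disjoint interiors. Call a wait *fast* if $|\bar d_e|>3R$ at its beginning, and *slow* otherwise.

*Fast waits.* If an epoch contains a fast wait, then by (8) the sign of $\bar d_e$ is constant in that epoch, so the slack is monotone there. During a fast wait the slack changes by at least
$$s\,\frac{|\bar d_e|-R}{|\bar d_e|+R}\ \ge\ \frac s2.$$
At the beginning of any wait, the slack lies between $\delta\lambda_-$ and $2nC+6nh\lambda_0$. So each epoch contains $O(L)$ fast waits, and there are $O(\Phi L)$ in all.

*Slow waits.* Define $\psi_e(\lambda)=1/\max(s_e(\lambda)/\lambda,\delta)$ if $s_e(\lambda)>0$, and $\psi_e(\lambda)=0$ otherwise. A slow wait has length at least $s/(4R)$. In its interior we have $0<s_e(\lambda)<2s$ and $\delta\lambda<s$. The integral of $\psi_e(\lambda)/\lambda$ over the wait is therefore at least $1/(8R)$. So the number of slow waits is at most
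$$8R\int_J\sum_e\psi_e(\lambda)\,\frac{d\lambda}{\lambda}. \tag{9}$$

Fix $\lambda$. If $s_e(\lambda)>0$, then $e$ is removable and $s_e(\lambda)/\lambda=d_e-\varphi_e(\lambda)$, by Lemma 2.3(i). Lemma 2.4 gives
$$\mathbb E[\psi_e(\lambda)\mid\mathcal F_e]\le1+\int_0^1\frac{H_e(\varphi_e(\lambda)+t)}{\max(t,\delta)}\,dt\le1+3H_e(\varphi_e(\lambda))\Big(1+\ln\frac1\delta\Big).$$
By Lemma 2.4(iii), the expectation of (9) is $O(RL(m+nhL))=O(\Phi L)$.

*Listed edges.* An examination that moves an edge from the list to the heap is charged to the examination that put it in the list. The latter has already been counted.

Suppose instead that $e$ is in the list before pivot $k$ and stays there. Then $T_{k-1}$ and $T_k$ both avoid $e$, are both optimal at $\lambda_k$, and have different vectors $y$. By Lemma 2.3,
$$\lambda_k\in Z_e\qquad\text{and}\qquad0\le d_e-\varphi_e(\lambda_k)\le\delta. \tag{10}$$
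On $\lambda>0$, the intercepts of successive pieces of $\pi^e_x$ are strictly decreasing integers in $[-nC,nC]$. Hence $|Z_e|\le4n^2C$. Conditioning on $\mathcal F_e$ and using Lemma 2.4(i) and (ii), we see that (10) holds for some $k$ with probability at most $4n^2C\cdot2h\delta$.

Every pivot raises $y$ by at least 1 at some source, so $K\le2n^2C$ in every run. The expected number of examinations of this last kind is thus at most
$$m\cdot2n^2C\cdot8n^2Ch\delta=1.\qquad\square$$

With a binary heap, an examination takes $O(\log n)$ amortized time. The initialization, the pivots, the resets and the scans of edges at reset nodes take $O(\Phi\log n)$ expected time together. The root pivot takes $O(n\log n)$ time. We have proved:

**Theorem 4.3.** *For integer costs of absolute value at most $C$, and with the unit-cost real operations described above, RPA can be implemented to run in expected time*
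$$O\big(m\sqrt n\,\log^2n\,\log^{3/2}(nC)\big).$$

## References

[1] R.K. Ahuja and J.B. Orlin, The scaling network simplex algorithm, Oper. Res. 40 (1992) S5–S13.

[2] M. Akgül, A genuinely polynomial primal simplex algorithm for the assignment problem, Discrete Appl. Math. 45 (1993) 93–115.

[3] M.L. Balinski and F.J. Rispoli, Signature classes of transportation polytopes, Math. Programming 60 (1993) 127–144.

[4] R.S. Barr, F. Glover and D. Klingman, The alternating basis algorithm for assignment problems, Math. Programming 13 (1977) 1–13.

[5] J. Basch, L.J. Guibas and J. Hershberger, Data structures for mobile data, J. Algorithms 31 (1999) 1–28.

[6] A.E. Black, S. Kafer and L. Sanità, Escaping degeneracy by following shadow edges, arXiv:2610.12130 (2026).

[7] T. Brunsch and H. Röglin, Finding short paths on polytopes by the shadow vertex algorithm, in: Proceedings 40th ICALP (2013).

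[8] T.-H.H. Chan, E. Shi and D. Song, Private and continual release of statistics, ACM Trans. Inform. System Security 14 (2011).

[9] L. Chen, R. Kyng, Y.P. Liu, R. Peng, M. Probst Gutenberg and S. Sachdeva, Maximum flow and minimum-cost flow in almost-linear time, in: Proceedings 63rd FOCS (2022).

[10] W.H. Cunningham, A network simplex method, Math. Programming 11 (1976) 105–116.

[11] D. Dadush and N. Hähnle, On the shadow simplex method for curved polyhedra, Discrete Comput. Geom. 56 (2016) 882–909.

[12] C. Dwork, M. Naor, T. Pitassi and G.N. Rothblum, Differential privacy under continual observation, in: Proceedings 42nd STOC (2010).

[13] H.N. Gabow and R.E. Tarjan, Faster scaling algorithms for network problems, SIAM J. Comput. 18 (1989) 1013–1036.

[14] S. Gass and T. Saaty, The computational algorithm for the parametric objective function, Naval Res. Logist. Quart. 2 (1955) 39–45.

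[15] M.S. Hung, A polynomial simplex method for the assignment problem, Oper. Res. 31 (1983) 595–600.

[16] A. Kalai and S. Vempala, Efficient algorithms for online decision problems, J. Comput. System Sci. 71 (2005) 291–307.

[17] R.M. Karp and J.B. Orlin, Parametric shortest path algorithms with an application to cyclic staffing, Discrete Appl. Math. 3 (1981) 37–45.

[18] K. Kukharenko and L. Sanità, On the number of degenerate simplex pivots, arXiv:2311.15799 (2023).

[19] K. Mulmuley, U.V. Vazirani and V.V. Vazirani, Matching is as easy as matrix inversion, Combinatorica 7 (1987) 105–113.

[20] J.B. Orlin, On the simplex algorithm for networks and generalized networks, Math. Programming Stud. 24 (1985) 166–178.

[21] L. Sanità, Polynomial sequences of Simplex pivots on 0/1-polytopes, arXiv:2611.26830 (2026).

[22] A. Sealfon, Shortest paths and distances with differential privacy, in: Proceedings 35th PODS (2016).

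[23] P.T. Sokkalingam, P. Sharma and R.K. Ahuja, A new pivot selection rule for the network simplex algorithm, Math. Programming 78 (1997) 149–158.

[24] R.E. Tarjan, Dynamic trees as search trees via Euler tours, applied to the network simplex algorithm, Math. Programming 78 (1997) 169–177.
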